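\documentclass{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\title{Equilibria, Chaos and Replica Symmetry in Random Neural Networks on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem*{theorem}{Main Result}
\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Eq}{\mathcal E}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\maketitle

\begin{abstract}
The lattice model of a random neural network can be closed into a ring in order to study its bulk. We show that the ring model is a sum over the equilibria of the closed network, weighted by $1/|\det(I-DF)|$, and we determine this sum for a single draw of the weights. Our results are for Gaussian weights, Gaussian biases of positive variance, no loss term, and either a bounded sigmoid such as $\tanh$ or the Fourier activation $(\cos,\sin)$. At each fixed width $N\ge2$ and large depth $L$, the following holds with high probability. If the top Lyapunov exponent is negative, the equilibrium is unique. If it is positive, the weights sum to nearly one, and the weighted equilibria reproduce the output distribution of the open network with the same parameters. They are $e^{(h+o(1))L}$ in number, up to a set of negligible weight, where $h$ is the sum of the positive exponents. Their overlap concentrates, so replica symmetry is unbroken. In the mean-field chaotic phase these three conclusions hold uniformly in large $N$ once $L$ exceeds a constant times $\log N$. For the Fourier activation we deduce in that limit the typical number of all equilibria, $\exp\{NL[\log\sigma_w-\frac12(1-\sigma_w^{-2})+o(1)]\}$. For sigmoids we obtain a lower bound on that number.
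\end{abstract}

\section{Introduction}

Much of what is known about deep networks at initialization comes from averaging over their weights. Mean field theory locates a transition between an ordered phase, where nearby inputs merge, and a chaotic phase, where they separate~\citep{poole2016,schoenholz2017a}. \citet{schoenholz2017b} went beyond this approximation by writing the law of the pre-activations as a one-dimensional lattice model. They analyzed it for one input and with periodic boundary conditions, taking the ring as a substitute for the bulk of a long network. They proposed treating several inputs through their overlaps and searching for replica symmetry breaking.

A network whose output is fed back to its input is also an object in its own right. Its consistent states are the fixed points of the network map, as in deep equilibrium models~\citep{bai2019} and autoencoders. A given network may have one such state or very many, and they may all be unstable. It is therefore not clear that a ring has anything to do with the bulk of the same network cut open.

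This is a form of an old question about random networks: do their equilibria know about their chaos? \citet{wainrib2013} estimated the mean number of equilibria of a recurrent network and conjectured a correspondence with its Lyapunov exponent. Mean counts have since been studied in depth~\citep{fyodorov2016,stubenrauch2022,rnn2027}, but they need not describe a typical network. Typical counts have been computed by methods of physics~\citep{fournier2025,lacroix2026}, and by a rigorous second moment argument for asymmetric spherical spin models~\citep{kivimae2024}. In a solvable model, \citet{fournier2025} found that the chaotic attractor is \emph{not} described by the most numerous equilibria. For deep networks, \citet{berlyand2026} gave a sufficient condition for a bias-free rectified autoencoder to have a unique fixed point.

In this paper we answer the question for deep rings with sigmoidal or Fourier activations, away from the transition itself. The lattice model assigns a particular weight to each equilibrium. We prove that with this weight the equilibria of one typical network reproduce its bulk. In the chaotic phase the weight is spread over exponentially many equilibria, their growth rate is the sum of the positive Lyapunov exponents, and their overlap is replica symmetric. For wide Fourier networks these equilibria account for the whole count to leading exponential order, and the conjectured correspondence becomes an identity. The main text states the results, and all proofs are in the appendix.

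\section{Background}

We first recall how periodic orbits describe chaos, using the doubling map $x\mapsto2x \bmod 1$. Its $L$-th iterate $F$ has $2^L-1$ fixed points, all unstable. Give each the weight $1/|1-F'|=1/(2^L-1)$. The weights sum to one, the weighted points converge to the invariant measure seen by typical orbits, and their number grows at the rate $\log2$ of the Lyapunov exponent.

The first of these facts is the sum rule of \citet{hannay1984}. All three hold for mixing uniformly hyperbolic attractors, through the theory in \citet{bowen1975}. Traces of evolution operators averaged over weak noise were expanded by \citet{cvitanovic1998}. For one realization of the noise, the closest theorem we know is that of \citet{suzuki2021}, who prove weighted equidistribution of cycles for random non-uniformly expanding Markov maps of an interval.

A random network has no Markov partition to work with, and some of its Lyapunov exponents may vanish. We use instead the Markov chain followed by two inputs. A positive top exponent makes a negative power of their distance a Lyapunov function for this chain, an idea due to \citet{baxendale1988}. A negative exponent leads to synchronization, as in \citet{lejan1987}, and our treatment of the ordered phase is a version of that classical mechanism. The sum of the positive exponents is the entropy of a random smooth system in the setting of \citet{ledrappier1988}. We borrow the name but use no entropy theory.

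\section{The Ring as a Sum Over Equilibria}

We consider two kinds of activation $\phi:\R\to\R^p$.
\begin{itemize}
\item A \emph{sigmoid} has $p=1$. It is odd, bounded and $C^2$ with $\phi''$ bounded, $\phi'$ is nonincreasing on $[0,\infty)$, and $\phi'(z)\ge ce^{-Cz^2}$ for some $c,C>0$. Examples are $\tanh$, $\operatorname{erf}$ and $\arctan$.
\item The \emph{Fourier activation} has $p=2$ and $\phi(z)=(\cos z,\sin z)$.
\end{itemize}
Let $N,L\ge2$ and $\Phi(z)=(\phi(z_1),\dots,\phi(z_N))\in\R^{pN}$. The network is
\begin{equation}
z^l=W^lx^{l-1}+b^l,\qquad x^l=\Phi(z^l),
\end{equation}
with independent entries $W^l_{\alpha\beta}\sim\mathcal N(0,\sigma_w^2/N)$ and $b^l_\alpha\sim\mathcal N(0,\sigma_b^2)$. We assume throughout that $\sigma_w,\sigma_b>0$.

Write $F_l$ for the map $z^0\mapsto z^l$. Write $G_l$ for the map $x^0\mapsto x^l$ on the closed ball $K\subset\R^{pN}$ of radius $\sqrt N\|\phi\|_\infty$, and $J_l=DG_l(x^0)$. The $N$ largest singular values of $J_l$ grow almost surely at deterministic exponential rates $\lambda_1\ge\dots\ge\lambda_N$, independent of $x^0$ (see appendix~\ref{app:volumes}). The entropy is
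\begin{equation}
h_N=\sum_{i=1}^N\max(\lambda_i,0).
\end{equation}

An \emph{equilibrium} of the ring is a trajectory with $z^L=z^0$. We identify it with the fixed point $z=z^0$ of $F_L$, and denote the set of equilibria by $\Eq$. Put
\begin{equation}
w(z)=\frac1{|\det(I-DF_L(z))|},\qquad Z=\sum_{z\in\Eq}w(z).
\end{equation}
The weight $w$ does not depend on which layer is called layer $0$. With $q(x)=\sigma_b^2+\sigma_w^2|x|^2/N$, the ring energy of \citet{schoenholz2017b} is, up to an additive constant,
\begin{equation}
\mathcal L=\frac12\sum_{l=1}^L\left\{\frac{|z^l|^2}{q(x^{l-1})}+N\log\big(2\pi q(x^{l-1})\big)\right\},\qquad z^0=z^L.
\end{equation}
A change of variables of Kac--Rice type explains what this energy describes (see appendix~\ref{app:correspondence}).

\begin{result}\label{res:correspondence}
Almost surely $\Eq$ is finite and nonempty and all its weights are finite. For every measurable $H\ge0$,
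\begin{equation}
\int[dz]\,e^{-\mathcal L}H(z^1,\dots,z^L)=\E\sum_{z\in\Eq}w(z)H(z^1,\dots,z^L).
\end{equation}
In particular the partition function of the ring is $Q=\E Z$.
\end{result}

This is a statement about an average over networks. Our main result removes the average. To state it, let $g$ be a standard Gaussian and define the mean field quantities
\begin{equation}
v(q)=\sigma_b^2+\sigma_w^2\E|\phi(\sqrt q g)|^2,\qquad \chi(q)=\sigma_w^2\E|\phi'(\sqrt q g)|^2.
\end{equation}
The map $v$ has a unique fixed point $q^*$, and we set $\chi=\chi(q^*)$. We treat two \emph{chaotic regimes}.
\begin{enumerate}
\item[(I)] The width $N\ge2$ is fixed and $\lambda_1>0$. Constants may depend on $N$.
\item[(II)] We have $\chi>1$ and $N\ge N_0$. Constants do not depend on $N$.
\end{enumerate}
In both, $\delta_L$ denotes a bound of the form $CN^5e^{-cL}$ with $c>0$. In regime (II) it is small once $L$ is a large multiple of $\log N$.

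Let $\mu_L$ be the law of $F_L(y)$ for $y\sim\mathcal N(0,I)$ with the weights held fixed. This is the bulk distribution of the open network. The overlap matrix of two pre-activation vectors is
\begin{equation}
\Sigma(z_1,z_2)_{ij}=\sigma_b^2+\sigma_w^2N^{-1}\Phi(z_i)\cdot\Phi(z_j),\qquad i,j\in\{1,2\}.
\end{equation}
For two trajectories we put $\Sigma^l=\Sigma(z^{l-1},z'^{\,l-1})$ and $R=L^{-1}\sum_{l=1}^L\Sigma^l_{12}$. Brackets $\langle\cdot\rangle$ denote the average over equilibria drawn independently, from one network, with probabilities $w/Z$.

\begin{theorem}
Let $\phi$ be a sigmoid or the Fourier activation.

\emph{Order.} Suppose $N$ is fixed and $\lambda_1<0$. With probability at least $1-Ce^{-cL}$, the map $G_L$ has Lipschitz constant at most $e^{-cL}$. The ring then has exactly one equilibrium, which attracts every initial state and has weight $1+O(e^{-cL})$.

\emph{Chaos.} In either chaotic regime the following hold.
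\begin{enumerate}
\item[(a)] \emph{The ring equals the bulk.} For every measurable $f:\R^N\to[0,1]$,
\begin{equation}
\E\left|\sum_{z\in\Eq}w(z)f(z)-\int f\,d\mu_L\right|\le\delta_L.
\end{equation}
In particular $\E|Z-1|\le\delta_L$.
\item[(b)] \emph{Complexity equals entropy.} Fix $\epsilon>0$, and let $C,c,N_0$ depend on it. Call an equilibrium $\epsilon$-typical if $|\log w(z)+h_NL|\le\epsilon NL$. The other equilibria have expected total weight at most $\delta_L$. With probability at least $1-\delta_L$,
\begin{equation}
\tfrac12e^{(h_N-\epsilon N)L}\le\#\{\epsilon\text{-typical equilibria}\}\le2e^{(h_N+\epsilon N)L}.
\end{equation}
\item[(c)] \emph{Replica symmetry.} Let $\bar R$ be the stationary mean overlap of two distinct inputs in the open network. Then
\begin{equation}
\E\langle|R-\bar R|\rangle\le CL^{-1/2}+\delta_L.
\end{equation}
\end{enumerate}
\end{theorem}

The lattice model samples a network with density $Z/Q$ relative to its prior, and then one of its equilibria. By (a) this density is close to one, so the lattice model describes typical networks. In the language of \citet{krzakala2009}, the planting of an equilibrium is quiet. By (b) the chaotic ring is split into exponentially many states. By (c), any fixed number of them, drawn at random, have nearly equal pairwise overlaps, so they form no Parisi hierarchy. The number $\bar R$ is strictly below the stationary mean self-overlap.

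The proof (appendix~\ref{app:main}) uses the fact that the two-input ring controls the second moment of $Z$. The difficulty comes from pairs of nearby equilibria. Our error estimate is the same at every scale of separation, so it cannot be summed over all scales. It is exponentially small in $L$ at each scale, however, and a strongly unstable equilibrium has no neighbor within distance $e^{-CNL}$. Only $O(NL)$ scales are therefore needed.

At fixed width the equilibria also recover the individual exponents (see appendix~\ref{app:corollaries}).

\begin{corollary}\label{cor:stability}
Consider regime (I), and let $\omega_1,\dots,\omega_N$ be the eigenvalues of $DF_L(z)$ in order of decreasing modulus. If $z$ is drawn with probability $w/Z$, then $L^{-1}\log|\omega_i|\to\lambda_i$ in probability for every $i$. Moreover, with probability at least $1-Ce^{-cL}$, \emph{every} equilibrium has $|\omega_1|\ge e^{cL}$.
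\end{corollary}

\section{Wide Networks on a Ring}

For wide networks the phase boundary and the entropy are explicit. The formula below is the one suggested by the theory of Lyapunov spectra of large independent matrices~\citep{newman1986,tucci2010}. Here the slopes depend on the weights, so we give a proof (see appendix~\ref{app:volumes}).

\begin{result}\label{res:wide}
If $\chi<1$, then $\lambda_1<0$ for all large $N$. If $\chi>1$, then $h_N/N\to h_*>0$, where
\begin{equation}\label{eq:hstar}
h_*=\frac12\max_{0\le\kappa\le1}\left\{\E\log\left(1+\kappa\sigma_w^2|\phi'(\sqrt{q^*}g)|^2\right)-\kappa\right\}.
\end{equation}
\end{result}

Thus, if $N\to\infty$ and $L\ge C\log N$, a typical $\tanh$ ring with $\chi>1$ has at least $e^{(h_*-\epsilon)NL}$ equilibria, where $C$ depends on $\epsilon$. The Main Result does not exclude still more equilibria that are more unstable and carry negligible total weight.

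\section{Fourier Networks on a Ring}

For the Fourier activation we can also bound the equilibria of negligible weight. Here $|\phi'|=1$, so $\chi=\sigma_w^2$ and the maximum in eq.~\eqref{eq:hstar} is at $\kappa=1-\sigma_w^{-2}$.

\begin{corollary}\label{cor:fourier}
For the Fourier activation with $\sigma_w>1$,
\begin{equation}\label{eq:wt}
h_*=\log\sigma_w-\tfrac12(1-\sigma_w^{-2}).
\end{equation}
For every $\epsilon>0$ there are $C,c,N_0$ such that, for all $N\ge N_0$ and all $L$,
\begin{equation}
\Prob\left(\left|\frac{\log\#\Eq}{NL}-h_*\right|>\epsilon\right)\le CN^5e^{-cL}.
\end{equation}
\end{corollary}

Eq.~\eqref{eq:wt} is the expression that \citet{wainrib2013} obtained for the mean count in a one-layer recurrent network near its transition. In a deep Fourier ring it gives the typical count at every $\sigma_w>1$, and it equals the entropy per neuron.

The same example shows that mean counts misplace the transition at finite width. Let $\xi_j$ denote a chi-square variable with $j$ degrees of freedom.

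\begin{corollary}\label{cor:annealed}
For the Fourier activation at fixed $N$, we have $\lambda_1=\log(\sigma_w/\sigma_c)$ with $\sigma_c=\sqrt N\exp(-\frac12\E\log\xi_N)$. On the nonempty interval $\sqrt N/\E\sqrt{\xi_N}<\sigma_w<\sigma_c$, the mean number of equilibria grows exponentially in $L$, although the equilibrium is unique with probability tending to one.
\end{corollary}

\section{Discussion}

For the activations studied here, closing a deep network into a ring is legitimate on both sides of the transition, and for different reasons. In the ordered phase the network forgets its input, and its single equilibrium is the common output. In the chaotic phase no one equilibrium resembles the bulk, but exponentially many together do. This is consistent with the negative finding of \citet{fournier2025}, because the equilibria that describe the dynamics are selected by $w$ and need not be the most numerous.

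Several cases remain open. We do not treat the critical point $\lambda_1=0$, and the depth required in the ordered phase is not controlled uniformly in $N$. For sigmoids we have not determined the growth rate of the total number of equilibria. A natural guess is the topological entropy of the open network. Unbounded activations, including the linear and rectified ones, are not covered. Finally, our proof of replica symmetry is for the ensemble without a loss, and says nothing about networks conditioned on data.

\section{Appendix}

\subsection{Notation and Tools}

Positive constants $c,C$ may change from line to line. They depend on $\phi,\sigma_w,\sigma_b$, on $\epsilon$ where it appears, and on $N$ only in arguments at fixed width. Bounds of the form $Ce^{-cL}$ on probabilities need only be proved for large $L$.

Let $\bar q=\sigma_b^2+\sigma_w^2\|\phi\|_\infty^2$. We write $p_q$ for the density of $\mathcal N(0,qI_N)$. We write $p_\Sigma$ for the density of a pair $\zeta=(z,z')$ whose coordinates $(z_\alpha,z'_\alpha)$ are independent $\mathcal N(0,\Sigma)$, with $p_\Sigma=0$ for singular $\Sigma$. For a matrix $A$, $\vol(A)=\det(A^TA)^{1/2}$, and $\|\wedge^kA\|$ is the product of its $k$ largest singular values.

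For a sigmoid, $0\le z\phi(z)\phi'(z)\le\phi(z)^2$. Hence $0\le qv'(q)/v(q)\le1-\sigma_b^2/\bar q$, and $v$ is a contraction in the variable $\log q$. For the Fourier activation $v$ is constant. In both cases $q^*$ is unique and
\begin{equation}\label{eq:qconv}
|v^n(q)-q^*|\le Ce^{-cn}|q-q^*|\qquad(\sigma_b^2\le q\le\bar q).
\end{equation}

We quote two theorems.

\emph{Harris' theorem}~\citep{hairer2011}. Let a Markov kernel $P$ and a function $V\ge1$ satisfy $PV\le V/2+B$. Suppose that $P(x,\cdot)\ge\alpha\nu$ whenever $V(x)\le5B$, for some $\alpha>0$ and some probability measure $\nu$. Then $P$ has a unique invariant law $\pi$, with $\pi V\le2B$, and $|P^n\psi-\pi\psi|\le Ce^{-cn}V\sup|\psi/V|$. The constants depend only on $B$ and $\alpha$.

\emph{Anti-concentration}~\citep{carbery2001}. A nonzero polynomial $Y$ of degree at most $N$ in Gaussian variables satisfies $\Prob(|Y|\le\eta^N(\E Y^2)^{1/2})\le CN\eta$ for all $\eta>0$, with $C$ absolute.

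We also use the following form of \emph{Chernoff's bound}. Let $S_n=X_1+\dots+X_n$ be an additive functional of a Markov chain. Suppose that from every initial state $\E e^{\theta_0|X_1|}\le C_0$ and $\E S_m\le m\gamma$, for a fixed $m$. Then for $\epsilon>0$ and all small $\theta>0$,
\begin{equation}\label{eq:chernoff}
\E e^{\theta S_n}\le Ce^{\theta(\gamma+\epsilon)n},\qquad\Prob(S_n>(\gamma+2\epsilon)n)\le Ce^{-\theta\epsilon n}.
\end{equation}
The constants depend only on $\theta_0,C_0,m,\gamma,\epsilon$. Indeed, $e^y\le1+y+y^2e^{|y|}$ gives $\E e^{\theta S_m}\le e^{\theta(\gamma+\epsilon)m}$ for small $\theta$, and the Markov property gives the rest.

\subsection{Proof of the Correspondence}\label{app:correspondence}

Define a measure $\Prob^\circ$ on networks with a marked equilibrium by $\E^\circ H=\E\sum_{z\in\Eq}w(z)H$.

\begin{proof}[Proof of Result~\ref{res:correspondence}]
Fix all parameters except $b^L$. The equilibria solve $B(z)=b^L$, where $B(z)=z-W^L\Phi(F_{L-1}(z))$ and $DB=I-DF_L$. By Sard's theorem they are almost surely nondegenerate. Since $F_L$ is bounded, there are then finitely many, and Brouwer's theorem gives at least one.

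For each $z$, $\det DB(z)$ is a nonzero polynomial in $W^L$, and so is almost surely nonzero. The area formula for the integral over $b^L$ now gives $\E^\circ H=\int dz\,\E[H\,p_{\sigma_b^2}(B(z))]$, where $H$ is evaluated at $b^L=B(z)$. Given the first $L-1$ layers and $z^0=z$, the vector $z^L$ has density $p_{q(x^{L-1})}$. Therefore
\begin{equation}\label{eq:planted}
\E^\circ H=\int dz\,\E\Big[p_{q(x^{L-1})}(z)\,\E\big(H\mid\text{first $L-1$ layers},\ z^L=z\big)\Big].
\end{equation}
The vectors $z^1,\dots,z^{L-1}$ have joint density $\prod_{l<L}p_{q(x^{l-1})}(z^l)$, which gives the result.
\end{proof}

If $q\le q'\le(1+1/N)q$, then $p_q\le\sqrt e\,p_{q'}$. Let $\tilde p$ be the average of $p_{q'}$ over a geometric grid of $O(N)$ variances in $[\sigma_b^2,2\bar q]$ with ratio $1+1/N$. Then $p_q\le CN\tilde p$ for all $q\in[\sigma_b^2,\bar q]$, and eq.~\eqref{eq:planted} gives
\begin{equation}\label{eq:domination}
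\Prob^\circ\le CN\,\tilde\Prob .
\end{equation}
Here $\tilde\Prob$ is the following probability measure. Draw $z^0$ from $\tilde p$, draw the first $L-1$ layers independently from the prior, and draw the last layer from the prior conditioned on $z^L=z^0$. In particular $\E Z\le CN$.

\begin{result}\label{res:pairs}
If $H\ge0$ is a measurable function of $\zeta=(z,z')$ and the first $L-1$ layers, then
\begin{equation}
\E\sum_{z\ne z'\in\Eq}w(z)w(z')H\le\int d\zeta\,\E\big[H\,p_{\Sigma^L}(\zeta)\big],
\end{equation}
where $\Sigma^L=\Sigma(F_{L-1}(z),F_{L-1}(z'))$.
\end{result}
\begin{proof}
Condition on the first $L-1$ layers. Distinct equilibria have distinct values of $x^{L-1}$. Their pair thus lies in the open set $\Omega$ where $\Sigma^L$ is nonsingular. Let $A$ be open with compact closure in $\Omega$. By the inverse function theorem,
\[
\sum_{\zeta\in A\cap\Eq^2}w(z)w(z')\le\liminf_{\eta\to0}\frac{\operatorname{Leb}\{\zeta\in A:|(F_L(z),F_L(z'))-\zeta|<\eta\}}{\operatorname{Leb}\{\zeta\in\R^{2N}:|\zeta|<\eta\}}.
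\]
The pair $(F_L(z),F_L(z'))$ has density $p_{\Sigma^L}$, and $\Sigma^L$ is continuous on $\Omega$. By Fatou's lemma the conditional mean of the left side is at most $\int_Ap_{\Sigma^L}(\zeta)\,d\zeta$. Outer regularity extends this inequality between measures to all Borel subsets of $\Omega$.
\end{proof}

\subsection{Theoretical Results on Volume Growth}\label{app:volumes}

A $k$-frame is a $pN\times k$ matrix with orthonormal columns, where $1\le k\le N$.

\begin{result}\label{res:volumes}
The following hold for every $\epsilon>0$, uniformly in $x^0\in K$ and in the frame $U$.
\begin{enumerate}
\item[(i)] At fixed $N$ there are finite $\gamma_k$ such that $\E\vol(J_nU)^{\pm\theta}\le Ce^{\theta(\pm\gamma_k+\epsilon)n}$ for $k$-frames $U$ and all small $\theta>0$. Also $\Prob(\|\wedge^kJ_n\|>e^{(\gamma_k+\epsilon)n})\le Ce^{-cn}$.
\item[(ii)] In either chaotic regime there is a $k_0$ such that, for each $k_0$-frame $U$, with probability at least $1-CNe^{-cn}$,
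\[
e^{(h_N-\epsilon N)n}\le\vol(J_nU)\le\max_{0\le k\le N}\|\wedge^kJ_n\|\le e^{(h_N+\epsilon N)n}.
\]
\end{enumerate}
\end{result}

By (i) and the Borel--Cantelli lemma the exponents exist and $\gamma_k=\lambda_1+\dots+\lambda_k$. Thus $h_N=\max_{0\le k\le N}\gamma_k$, with $\gamma_0=0$.

\begin{proof}[Proof of Results~\ref{res:wide} and~\ref{res:volumes}]
\emph{Increments.} Write $D\Phi(z)=O(z)D(z)$, where $O$ has orthonormal columns and $D=\operatorname{diag}|\phi'(z_\alpha)|$. Let $U_l$ be a frame spanning the range of $J_lU$. Then $(x^l,\operatorname{span}U_l)$ is a Markov chain, and $\log\vol(J_nU)=S_n$ has increments $X_l=\log\vol(D(z^l)W^lU_{l-1})$. Dropping layer indices,
\[
|X|\le|\log\vol(WU)|+C\sum_\alpha(1+z_\alpha^2).
\]
Here $\vol(WU)^2$ has the law of $\prod_{j=N-k+1}^N(\sigma_w^2\xi_j/N)$ with independent factors. The variables $|\log(\xi_j/j)|$ have a uniformly bounded exponential moment, and $\sum_{j\le N}\log(N/j)\le N$. Convexity of the exponential therefore gives
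\begin{equation}\label{eq:increment}
\E e^{\theta_0|X|/N}\le C_0,
\end{equation}
with constants independent of $N$, $k$ and the state.

\emph{From frames to norms.} Let $Y$ be an independent $pN\times k$ matrix of $\mathcal N(0,1/N)$ entries, and let $U_*$ hold the top $k$ right singular vectors of $J_n$. Then $\vol(J_nY)\ge\|\wedge^kJ_n\|\,|\det(U_*^TY)|$. Given $J_n$, we have $\E\big|\log|\det(U_*^TY)|\big|\le CN$ and $\E\vol(Y)^2\le p^k$. So $|\det(U_*^TY)|\ge e^{-CN}\vol(Y)$ with conditional probability at least $1/2$. It follows that
\begin{equation}\label{eq:norms}
\Prob(\|\wedge^kJ_n\|>e^{y+CN})\le2\sup_U\Prob(\vol(J_nU)>e^y).
\end{equation}

\emph{Fixed width.} The next state is a function of $(Wx+b,WU)$. Because $\sigma_b>0$, the covariance of this centered Gaussian is bounded above and below, uniformly in the state. The chain thus satisfies Doeblin's condition. Hence $|\E S_m-m\gamma_k|\le C$ from every state, where $\gamma_k$ is the stationary mean of $X$. Applying eq.~\eqref{eq:chernoff} to $\pm S_n$, and then eq.~\eqref{eq:norms}, proves (i). It also proves (ii) in regime (I).

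\emph{Mean increments at large width.} Let $q=q(x)$. Rotate a $(k+1)$-frame so that its first $k$ columns are orthogonal to $x$. Then $WU=(Y,y_0)$, where the Gaussian $N\times k$ matrix $Y$ is independent of $(z,y_0)$. We have
\[
X=\log\vol(DY)+\log\operatorname{dist}(Dy_0,\operatorname{span}DY).
\]
The distance lies between $\min_\alpha D_{\alpha\alpha}\cdot\operatorname{dist}(y_0,\operatorname{span}Y)$ and $C|y_0|$. Its logarithm thus has mean $O(\log N)$.

Put $d_\alpha=\sigma_w^2|\phi'(z_\alpha)|^2$, and let $e_k$ be the $k$-th elementary symmetric polynomial in the $d_\alpha$. By the Cauchy--Binet formula, $\vol(DY)^2/e_k$ is a convex combination of variables distributed as $\prod_{j\le k}(\xi_j/N)$, with coefficients independent of $Y$. By Jensen's inequality its mean logarithm lies between $\sum_{j\le k}\E\log(\xi_j/N)$ and $\log(k!/N^k)$. Since $\E\log\xi_j\ge\log j-2/j$, we obtain with $\kappa=k/N$
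\begin{equation}\label{eq:meanX}
2\E X=N(\kappa\log\kappa-\kappa)+\E\log e_k+O(\log N).
\end{equation}
Now $e_k\le\kappa^{-k}\prod_\alpha(1+\kappa d_\alpha)$. Therefore
\begin{equation}\label{eq:meanupper}
2\E X\le N\Psi(\kappa,q)+O(\log N),\qquad\Psi(\kappa,q)=\E\log(1+\kappa d_1)-\kappa .
\end{equation}

Suppose $\chi>1$. The concave function $\Psi(\cdot,q^*)$ has slope $\chi-1>0$ at $0$ and negative slope at $1$. Its maximum $2h_*>0$ is attained at some $\kappa_*\in(0,1)$. Take $k=\lfloor\kappa_*N\rfloor$, and define the continuous function $u=u(q)$ by $\E[ud_1/(1+ud_1)]=\kappa_*$. Stationarity of $\Psi$ gives $u(q^*)=\kappa_*$.

Given $z$, the numbers $u^je_j/\prod_\alpha(1+ud_\alpha)$ are the law of a sum of $N$ independent Bernoulli variables. By Chebyshev's inequality, one of them is at least $c/\sqrt N$ with $j$ within $\sqrt N$ of the mean $\sum_\alpha ud_\alpha/(1+ud_\alpha)$. For this $j$ we have $\E(j-k)^2\le CN$. Also, for all $i<N$,
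\[
|\log(ue_{i+1}/e_i)|\le C(\log N+\max_\alpha z_\alpha^2).
\]
The Cauchy--Schwarz inequality gives $\E\log e_k\ge N\E\log(1+ud_1)-k\log u-O(\sqrt N\log N)$. By eq.~\eqref{eq:meanX}, frames of size $k_0=k+1$ satisfy
\begin{equation}\label{eq:meanlower}
2\E X/N\ge\E\log(1+ud_1)-\kappa_*+\kappa_*\log(\kappa_*/u)-o(1),
\end{equation}
uniformly in $q$. The main term is continuous in $q$ and equals $2h_*$ at $q^*$.

\emph{Conclusion at large width.} Along the chain, $q(x^{l+1})$ differs from $v(q(x^l))$ by $O(N^{-1/2})$ in $L^2$. Use eqs.~\eqref{eq:qconv}, \eqref{eq:meanupper} and~\eqref{eq:meanlower}, choosing first $m$ and then $N_0$ large. From every state we get $\E S_m\le mN(h_*+\epsilon)$ for all frames, and $\E S_m\ge mN(h_*-\epsilon)$ for $k_0$-frames. Hence $h_N/N\to h_*$. Part (ii) follows from eq.~\eqref{eq:chernoff} applied to $\pm S_n/N$, eqs.~\eqref{eq:increment} and~\eqref{eq:norms}, and a union bound over $k$.

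Finally let $\chi<1$ and let $U$ be a unit vector. If $\rho$ is the correlation of $(WU)_\alpha$ with $z_\alpha$, then
\[
\E e^{2X}=\sigma_w^2\E\big[|\phi'(\sqrt qg)|^2(\rho^2g^2+1-\rho^2)\big]\le\chi(q),
\]
because $|\phi'(z)|$ is nonincreasing in $|z|$. So $\E X\le\frac12\log\chi(q)$. The same choice of $m$ and $N_0$ gives $\lambda_1<0$.
\end{proof}

\subsection{Theoretical Results on the Overlap Chain}

For two inputs to the open network, the matrices $\Sigma^l$ form a Markov chain. One step draws $\zeta$ from $p_\Sigma$ and moves to $\Sigma(\zeta)$. Denote its kernel by $P$, and put $t(\Sigma)=\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}$. We take as state space
\[
\mathcal S=\{\Sigma:\ \Sigma\succeq\sigma_b^2\mathbf 1\mathbf 1^T,\ \Sigma_{11},\Sigma_{22}\le\bar q,\ t(\Sigma)>0\}.
\]
On this set
\begin{equation}\label{eq:det}
\sigma_b^2\,t\le\det\Sigma\le\Sigma_{11}t.
\end{equation}

We first check that one layer cannot bring two inputs much closer. There are $r_0>0$ and $C$, independent of $N$, such that for every positive definite $\Sigma$ with diagonal at most $2\bar q+1$,
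\begin{equation}\label{eq:negative}
\int t(\Sigma(\zeta))^{-r}p_\Sigma(\zeta)\,d\zeta\le Ct(\Sigma)^{-r}\qquad(0\le r\le r_0).
\end{equation}
Indeed, $t(\Sigma(\zeta))$ is the average of $\sigma_w^2|\phi(z_\alpha)-\phi(z'_\alpha)|^2$, so by convexity it suffices to treat one coordinate. There $z-z'=\sqrt t\,g$. For a sigmoid, use $|\phi(z)-\phi(z')|\ge ce^{-C(z^2+z'^2)}\sqrt t|g|$ and the Cauchy--Schwarz inequality. For the Fourier activation, $|\phi(z)-\phi(z')|=2|\sin(\sqrt tg/2)|$. This is at least $c\sqrt t|g|$ when $|\sqrt tg|\le\pi$. Outside that interval the density of $\sqrt tg$ is bounded by a fixed Gaussian, and $|\sin|^{-2r}$ is locally integrable. This proves eq.~\eqref{eq:negative}. In particular the chain stays in $\mathcal S$.

\begin{result}\label{res:mixing}
In either chaotic regime there are $a\in(0,r_0/4]$ and a function $V\ge1$ with $ct^{-a}\le V\le CNt^{-a}$ such that the following hold. The chain has a unique invariant law $\pi$ on $\mathcal S$, with $\pi V\le C$. For all $n$ and $\psi$,
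\begin{equation}\label{eq:mixing}
P^nt^{-a}\le Ct^{-a},\qquad|P^n\psi-\pi\psi|\le Ce^{-cn}V\sup|\psi/V|.
\end{equation}
\end{result}

The constant in the Main Result is $\bar R=\int\Sigma_{12}\,d\pi$. By uniqueness, $\pi$ is symmetric in the two inputs, so $\bar R=\int(\Sigma_{11}-t/2)\,d\pi<\int\Sigma_{11}\,d\pi$.

\begin{proof}
Subscripts on $t$ denote the number of steps taken.

\emph{Step 1: repulsion.} We show that there are $a$, $m$ and $\delta>0$ with
\begin{equation}\label{eq:repel}
\E(t_m/t_0)^{-2a}\le\tfrac12\quad\text{whenever }t_0\le\delta.
\end{equation}
For fixed $m$ and $4a\le r_0$, eq.~\eqref{eq:negative} makes the variables $(t_m/t_0)^{-2a}$ uniformly integrable over all initial states and all $N$.

In regime (I), every state is the overlap matrix of two points $x,x'\in K$, because $pN\ge2$. Then $t_m/t_0=|G_m(x)-G_m(x')|^2/|x-x'|^2$. By Result~\ref{res:volumes}(i) we can choose $a$ and $m$ with $\E|J_mU|^{-4a}\le1/4$ for all base points and all unit vectors $U$. Any sequence with $|x-x'|\to0$ has a subsequence on which $x$ and the direction of $x'-x$ converge. Along it $t_m/t_0\to|J_mU|^2$ almost surely. This gives eq.~\eqref{eq:repel}.

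In regime (II), take $a=r_0/4$ and consider
\[
\tau=\det\Sigma/\Sigma_{11}=\min_y\operatorname{Var}(z'_\alpha-yz_\alpha).
\]
It is comparable to $t$ by eq.~\eqref{eq:det}. Write $z'=\beta z+\sqrt\tau\,\eta$, where $\eta$ is a standard Gaussian vector independent of $z$ and $|\beta-1|\le C\sqrt t$. Let $\Pi$ project onto the orthogonal complement of $\Phi(z)$ and $\Phi(\beta z)$. The next value of $\tau$ satisfies $\tau_1\ge\sigma_w^2|\Pi\Phi(z')|^2/N$. By Taylor's formula,
\[
\sqrt{\tau_1/\tau}\ge\sigma_wN^{-1/2}|\Pi D\Phi(\beta z)\eta|-C\sqrt\tau\Big(N^{-1}\sum_\alpha\eta_\alpha^4\Big)^{1/2}.
\]
Since $I-\Pi$ has rank at most two, $\E|(I-\Pi)D\Phi(\beta z)\eta|^2\le C$. The law of large numbers gives $\tau_1/\tau\ge\chi(\Sigma_{11})-o(1)$ in probability, uniformly as $N\to\infty$ and $t\to0$.

Since $\E t_1\le Ct_0$, this can be repeated $m$ times. In the same limit,
\[
t_m/t_0\ge c\prod_{l<m}\chi\big(v^l(\Sigma_{11})\big)-o(1)
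\]
in probability, with $c$ independent of $m$. By eq.~\eqref{eq:qconv} and $\chi>1$, the product tends to infinity with $m$, uniformly in $\Sigma_{11}$. Choosing $m$, and then $\delta$ and $N_0$, proves eq.~\eqref{eq:repel}.

In both regimes, eqs.~\eqref{eq:negative} and~\eqref{eq:repel} give $P^mt^{-2a}\le\frac12t^{-2a}+C$. Iteration and Jensen's inequality yield
\begin{equation}\label{eq:drift}
P^nt^{-r}\le C(e^{-cn}t^{-r}+1)\qquad(r=a,\ 2a).
\end{equation}
As $t$ is bounded above, the first bound in eq.~\eqref{eq:mixing} follows.

\emph{Step 2: regime (I).} Take $V=1+t^{-a}$. By eq.~\eqref{eq:det}, its sublevel sets are compact sets of positive definite matrices. On such a set the densities $p_\Sigma$ have a common positive minorant. By eq.~\eqref{eq:drift}, Harris' theorem applies to a power of $P$. Its invariant law is $P$-invariant by uniqueness, and $PV\le CV$ covers the intermediate times.

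\emph{Step 3: the mean field map in regime (II).} Let $T(\Sigma)$ be the mean of the next state. Gaussian integration by parts shows that $T$ is Lipschitz on positive semidefinite matrices. When both variances are $q^*$, it acts on the correlation $\rho$ by a map $\mathcal C$. The Hermite expansion of $\phi$ shows that $\mathcal C$ is a power series with nonnegative coefficients, with $\mathcal C(0)>0$, $\mathcal C(1)=1$ and $\mathcal C'(1)=\chi>1$. So $\mathcal C$ is strictly convex on $[0,1]$ and has one fixed point $\rho^*\in(0,1)$. Let $\Sigma^*$ be the corresponding fixed point of $T$. Comparing term by term,
\[
|\mathcal C(\rho)-\rho^*|\le|\rho-\rho^*|\,\frac{\mathcal C(|\rho|)-\rho^*}{|\rho|-\rho^*}.
\]
The last factor is a chord slope, and it is bounded away from $1$ when $|\rho|$ is.

The state after $n$ steps differs from $T^n\Sigma$ by at most $C_nN^{-1/2}$ in $L^4$. Fix $\delta>0$ and suppose $t(\Sigma)\ge\delta$. Letting $N\to\infty$ in eq.~\eqref{eq:drift}, Fatou's lemma bounds $t(T^n\Sigma)$ below, uniformly in $n$. By eq.~\eqref{eq:det}, the correlations $\rho_n$ of $T^n\Sigma$ stay away from $\pm1$. With eq.~\eqref{eq:qconv} this gives
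\[
|\rho_{n+1}-\rho^*|\le\vartheta_\delta|\rho_n-\rho^*|+Ce^{-cn}|\Sigma-\Sigma^*|,\qquad\vartheta_\delta<1.
\]
Hence
\begin{equation}\label{eq:meanfield}
|T^n\Sigma-\Sigma^*|\le C_\delta e^{-c_\delta n}|\Sigma-\Sigma^*|\qquad(t(\Sigma)\ge\delta).
\end{equation}

\emph{Step 4: regime (II).} Put $\Gamma=|\Sigma-\Sigma^*|^2t^{-a}$ and $V=1+N\Gamma$. Since $t(\Sigma^*)>0$, the function $\Gamma$ is comparable to $t^{-a}$ for small $t$, and $V$ has the stated bounds. By eq.~\eqref{eq:drift} there is a $\delta$ such that $P^m\Gamma\le\Gamma/2$ on $\{t\le\delta\}$ for all large $m$. In general, the Cauchy--Schwarz inequality and eq.~\eqref{eq:drift} give
\[
P^m\Gamma\le C\big(|T^m\Sigma-\Sigma^*|^2+C_m/N\big)t^{-a}.
\]
For $m=1$ this shows $PV\le CV$. For large $m$, eq.~\eqref{eq:meanfield} turns it into $P^m\Gamma\le\Gamma/2+C/N$ on $\{t\ge\delta\}$. Thus $P^mV\le V/2+B$, with $m$ and $B$ independent of $N$.

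On $\{V\le5B\}$ we have $|\Sigma-\Sigma^*|\le CN^{-1/2}$. Let $\hat\Sigma$ be the empirical second moment matrix of the pairs $(z_\alpha,z'_\alpha)$. For $N\ge N_0$,
\[
|\log(p_\Sigma/p_{\Sigma^*})|\le CN|\Sigma-\Sigma^*|\big(|\Sigma-\Sigma^*|+|\hat\Sigma-\Sigma^*|\big).
\]
This is bounded on the event $|\hat\Sigma-\Sigma^*|\le CN^{-1/2}$, which has probability at least $1/2$ under $p_{\Sigma^*}$. So the minorization holds with $\alpha$ independent of $N$, and we conclude as in Step 2.
\end{proof}

We can now compare the two-input ring with the stationary open chain. In the stationary law, $\zeta$ has density $\bar p=\int p_\Sigma\,\pi(d\Sigma)$ and the chain starts from $\Sigma^1=\Sigma(\zeta)$, which has law $\pi$. We write $\E_\pi$ for its expectation.

\begin{result}\label{res:tworing}
In either chaotic regime, let $1\le m\le L/2$ and $0<\varrho\le1/2$. For every measurable $H=H(\zeta,\Sigma^1,\dots,\Sigma^m)$ with values in $[0,1]$,
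\begin{equation}
\E\sum_{z,z'\in\Eq,\ |z-z'|\ge\varrho}w(z)w(z')H\le\E_\pi H+CN^4e^{-cL}\log(N/\varrho).
\end{equation}
\end{result}
\begin{proof}
Put $\Lambda(\zeta)=\sup_{\Sigma\in\mathcal S}t(\Sigma)^ap_\Sigma(\zeta)$. Start from Result~\ref{res:pairs}, condition on the chain up to $\Sigma^m$, and apply eq.~\eqref{eq:mixing} to $\psi(\Sigma)=p_\Sigma(\zeta)$. Here $\pi\psi=\bar p(\zeta)$, $\sup|\psi/V|\le C\Lambda(\zeta)$, and $\E V(\Sigma^m)\le CNt(\Sigma(\zeta))^{-a}$. It therefore suffices to show that
\begin{equation}\label{eq:envelope}
\int_{|z-z'|\ge\varrho}t(\Sigma(\zeta))^{-a}\Lambda(\zeta)\,d\zeta\le CN^3\log(N/\varrho).
\end{equation}

Divide $\mathcal S$ into shells $4^{-j-1}<t\le4^{-j}$, for integers $j\ge-C$. In the coordinates $(z,2^j(z'-z))$, eq.~\eqref{eq:det} places the covariances of shell $j$ in a fixed compact set of positive definite $2\times2$ matrices. Take a $(c/N)$-net of the shell in these coordinates and multiply it by $1+1/(2N)$. This gives at most $CN^3$ matrices $\Sigma'$, and each $\Sigma$ in the shell satisfies $\Sigma\preceq\Sigma'\preceq(1+1/N)\Sigma$ for one of them. For that one, $p_\Sigma\le e\,p_{\Sigma'}$. Hence
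\[
\Lambda\le e\sum_j4^{-ja}\sum_{\Sigma'}p_{\Sigma'}.
\]
By eq.~\eqref{eq:negative} and the Cauchy--Schwarz and Markov inequalities, each term contributes to eq.~\eqref{eq:envelope} at most
\[
C\,\Prob_{\Sigma'}(|z-z'|\ge\varrho)^{1/2}\le C\min(1,2^{-j}\sqrt N/\varrho).
\]
Summing over $\Sigma'$ and $j$ proves eq.~\eqref{eq:envelope}.
\end{proof}

\subsection{Theoretical Results on the Weight of an Equilibrium}

\begin{result}\label{res:weights}
In either chaotic regime, $\Prob^\circ(z\text{ is not $\epsilon$-typical})\le CN^2e^{-cL}$.
\end{result}
\begin{proof}
By eq.~\eqref{eq:domination} it suffices to prove the bound $CNe^{-cL}$ under $\tilde\Prob$. We have $DF_L=W^LM$ with $M=J_{L-1}D\Phi(z^0)$. Condition on $z^0$ and the first $L-1$ layers, and put $x=x^{L-1}$. Gaussian conditioning gives
\[
W^L=\bar W+YS,\qquad\bar W=\frac{\sigma_w^2z^0x^T}{Nq(x)},\qquad S^2=\sigma_w^2\Big(I-\frac{\sigma_w^2xx^T}{Nq(x)}\Big),
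\]
where $Y$ has independent $\mathcal N(0,1/N)$ entries. Here $\|\bar W\|\le C|z^0|/\sqrt N$ and $cI\preceq S\preceq\sigma_wI$. In particular $\|\bar W\|$ and $\|W^L\|$ have bounded means under $\tilde\Prob$.

Let $\Delta(M)=\det(I+M^TM)^{1/2}$, which is within a factor $2^{N/2}$ of $\max_{0\le k\le N}\|\wedge^kM\|$. Since $I-W^LM=(I,-W^L)\binom IM$, we have $|\det(I-W^LM)|\le(1+\|W^L\|)^N\Delta(M)$. For a lower bound, write
\[
I-W^LM=(I,-Y)A,\qquad A=\begin{pmatrix}I&-\bar W\\0&S\end{pmatrix}\begin{pmatrix}I\\M\end{pmatrix}.
\]
Up to sign, the maximal minors of $(I,-Y)$ are the minors of $Y$ of all sizes, each occurring once. They are orthogonal in $L^2$, and a minor of size $k$ has second moment $k!/N^k\ge e^{-N}$. By the Cauchy--Binet formula,
\[
\E_Y\det(I-W^LM)^2\ge e^{-N}\vol(A)^2\ge\Big(\frac c{1+\|\bar W\|}\Big)^{2N}\Delta(M)^2.
\]
Apply anti-concentration with $\eta=e^{-\epsilon L}$, and Markov's inequality to the two norms. We obtain
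\begin{equation}\label{eq:closing}
\tilde\Prob\Big(\big|\log|\det(I-W^LM)|-\log\Delta(M)\big|>3\epsilon NL\Big)\le CNe^{-\epsilon L}.
\end{equation}
This argument applies to any $pN\times N$ matrix $M$ determined by $z^0$ and the first $L-1$ layers.

In our case $M=J_{L-1}O(z^0)D(z^0)$. The factor $D(z^0)$ changes each $\log\|\wedge^kM\|$ by at most $C(N+|z^0|^2)$. This is at most $\epsilon NL$, except with probability $Ce^{-cL}$. Result~\ref{res:volumes}(ii), with a frame in the range of $O(z^0)$, now gives $|\log\Delta(M)-h_NL|\le3\epsilon NL$, except with probability $CNe^{-cL}$. Replacing $\epsilon$ by $\epsilon/6$ finishes the proof.
\end{proof}

\subsection{Proof of the Main Result}\label{app:main}

\begin{proof}[Proof in the chaotic regimes]
Call an equilibrium \emph{good} if $w(z)\le e^{-h_NL/2}$ and $\prod_{l\le L}(1+\|W^l\|)\le e^{C_1L}$. The product has mean at most $C^L$ under $\tilde\Prob$. For $C_1$ large, eq.~\eqref{eq:domination} and Result~\ref{res:weights} show that the total weight $Z_{\rm bad}$ of the other equilibria satisfies
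\begin{equation}\label{eq:bad}
\E Z_{\rm bad}\le CN^2e^{-cL}.
\end{equation}

Good equilibria are isolated. Indeed, the chain rule bounds $\|DF_L\|$ and $\|D^2F_L\|$ by $e^{CL}$ everywhere. Since $|\det(I-DF_L(z))|\ge1$, the least singular value of $I-DF_L(z)$ is at least $e^{-CNL}$. For any other equilibrium $z'$, Taylor's formula gives
\[
|(I-DF_L(z))(z'-z)|\le e^{CL}|z'-z|^2.
\]
So $|z'-z|\ge\varrho$ with $\varrho=e^{-C_2NL}$.

The diagonal sum $\sum_{\rm good}w(z)^2$ has mean at most $e^{-h_NL/2}\E Z\le\delta_L$. Result~\ref{res:tworing} with this $\varrho$ therefore gives, for $H$ as in that result,
\begin{equation}\label{eq:goodpairs}
\E\sum_{z,z'\text{ good}}w(z)w(z')H\le\E_\pi H+\delta_L.
\end{equation}

\emph{(a)} Put $A=\sum_{\rm good}w(z)f(z)$, $B=\int f\,d\mu_L$ and $m_2=\int f(z)f(z')\bar p(\zeta)\,d\zeta$. We estimate the three terms of $\E(A-B)^2$.

First, $\E A^2\le m_2+\delta_L$ by eq.~\eqref{eq:goodpairs}.

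Second, $\E B^2$ is the average of $P^{L-1}\psi(\Sigma(y,y'))$ over independent standard Gaussian $y,y'$, where $\psi(\Sigma)=\int f(z)f(z')p_\Sigma(\zeta)\,d\zeta$. By eqs.~\eqref{eq:negative} and~\eqref{eq:mixing}, $\E B^2\le m_2+\delta_L$.

Third, let $\psi_z(\Sigma)=\int p_\Sigma(z,z')f(z')\,dz'$, so that $\psi_z\le p_{\Sigma_{11}}(z)\le CN\tilde p(z)$. By eq.~\eqref{eq:planted},
\[
\E\Big[B\sum_{z\in\Eq}w(z)f(z)\Big]=\iint f(z)\,(P^{L-1}\psi_z)(\Sigma(z,y))\,p_1(y)\,dy\,dz.
\]
Replacing $P^{L-1}\psi_z$ by $\pi\psi_z$ turns the right side into $m_2$. By eq.~\eqref{eq:mixing} the error is at most
\[
CN^2e^{-cL}\iint t(\Sigma(z,y))^{-a}\tilde p(z)p_1(y)\,dy\,dz,
\]
and this integral is bounded by eq.~\eqref{eq:negative}. With eq.~\eqref{eq:bad} we get $\E AB\ge m_2-\delta_L$.

Together these give $\E(A-B)^2\le\delta_L$. Taking a square root and adding eq.~\eqref{eq:bad} proves (a).

\emph{(b)} The first claim is Result~\ref{res:weights}. With $\E|Z-1|\le\delta_L$, it shows that the $\epsilon$-typical equilibria have total weight in $[1/2,2]$ with probability at least $1-\delta_L$. Each has weight between $e^{-(h_N+\epsilon N)L}$ and $e^{-(h_N-\epsilon N)L}$, which gives the count.

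\emph{(c)} Let $m=\lfloor L/2\rfloor$ and $H=|m^{-1}\sum_{l\le m}\Sigma^l_{12}-\bar R|$, which is bounded. The law of the weighted equilibria is invariant under rotations of the ring, and $R$ is the average of the $L$ rotated window averages. So $\E\langle|R-\bar R|\rangle\le\E\langle H\rangle$. Moreover
\[
\langle H\rangle\le C\,\mathbf 1_{Z<1/2}+CZ_{\rm bad}+4\sum_{z,z'\text{ good}}w(z)w(z')H.
\]
By (a) and eqs.~\eqref{eq:bad} and~\eqref{eq:goodpairs}, $\E\langle H\rangle\le4\E_\pi H+\delta_L$. Under $\E_\pi$ the covariances of $\Sigma^l_{12}$ decay exponentially, by eq.~\eqref{eq:mixing} and $\pi V\le C$. Hence $\E_\pi H\le Cm^{-1/2}$.
\end{proof}

\begin{proof}[Proof in the ordered phase]
By Result~\ref{res:volumes}(i), applied to the coordinate vectors, there are $\theta\in(0,1)$ and $m$ with $\E\|J_m\|^\theta\le1/4$ for all $x^0\in K$. Divide the layers into blocks of length $m$. Let $\mathcal G_j$ be the map of block $j$, and let $r_j$ be the diameter of $G_{jm}(K)$. For $r>0$ put
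\[
A_j=\|D\mathcal G_j(G_{(j-1)m}(0))\|+r\sup_K\|D^2\mathcal G_j\|.
\]
The supremum has all moments. We may thus fix $r$ so small that $A_j^\theta$ has mean at most $1/2$ given the earlier blocks. If $r_{j-1}\le r$, then $\mathcal G_j$ is $A_j$-Lipschitz on $G_{(j-1)m}(K)$, because $K$ is convex.

Let $u_j=\min(r_j,r)^\theta$. If $r_{j-1}\le r$, the conditional mean of $u_j$ is at most $u_{j-1}/2$. Otherwise $u_j\le u_{j-1}$, and with a fixed positive probability the last weight matrix of block $j$ is so small that $r_j\le r/2$. In both cases the conditional mean contracts by a fixed factor, so $\E u_j\le Ce^{-cj}$.

Fix a small $\eta>0$. Except with probability $Ce^{-c\eta L}$, we have $r_j\le r$ for all $j\ge\eta L/m$. On this event, bound the Lipschitz constant of $G_L$ using $A_j$ for the later complete blocks and $\|\phi'\|_\infty\|W^l\|$ for the remaining layers. The resulting product has $\theta$-th moment at most $C^{\eta L+2m}2^{2-(1-\eta)L/m}$. For $\eta$ small this is at most $Ce^{-cL}$, and Markov's inequality gives the Lipschitz bound.

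The contraction principle gives a unique, globally attracting equilibrium. At that point $\det(I-DF_L)=\det(I-J_L)=1+O(e^{-cL})$.
\end{proof}

\subsection{Proofs of the Corollaries}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:stability}]
Fix $s\in\R$ and $y\in\{1,\dots,N+1\}$, and apply eq.~\eqref{eq:closing} to the matrix $ye^{-sL}M$. With Result~\ref{res:volumes}(i), it gives
\[
L^{-1}\log|\det(I-ye^{-sL}DF_L)|\to\max_{0\le k\le N}(\gamma_k-ks)=\sum_i(\lambda_i-s)_+
\]
in $\tilde\Prob$-probability. For a polynomial $\prod_{i\le N}(1-y\nu_i)$, the largest modulus at these $N+1$ points is comparable to the largest coefficient. It is therefore comparable to $\prod_i\max(1,|\nu_i|)$, with constants depending only on $N$. Hence, for every $s$,
\[
\sum_i(L^{-1}\log|\omega_i|-s)_+\to\sum_i(\lambda_i-s)_+.
\]
These functions of $s$ are convex, so their slopes converge away from the $\lambda_i$. The slopes count the points above $s$, and so $L^{-1}\log|\omega_i|\to\lambda_i$. Eq.~\eqref{eq:domination} and $Z\to1$ transfer this to an equilibrium drawn with probability $w/Z$.

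An equilibrium with $|\omega_1|\le e^{\eta L}$ has weight at least $(2e^{\eta L})^{-N}$. For small $\eta$ and large $L$ it is not good. By eq.~\eqref{eq:bad} and Markov's inequality, one exists with probability at most $C(2e^{\eta L})^Ne^{-cL}$. This is exponentially small when $\eta<c/N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fourier}]
The lower bound on $\#\Eq$ follows from part (b) of the Main Result and Result~\ref{res:wide}.

For the upper bound, note that $q(\Phi(z))$ is constant, so $\Prob^\circ$ is a probability measure by eq.~\eqref{eq:planted}. The columns of $D\Phi(z)$ are orthonormal and orthogonal to $\Phi(z)$. Hence, given the past and $z^l$, the matrix $A_l=W^lD\Phi(z^{l-1})$ has independent $\mathcal N(0,\sigma_w^2/N)$ entries. Thus
\begin{equation}\label{eq:annealed}
\E\#\Eq=\E|\det(I-A_L\cdots A_1)|
\end{equation}
with independent Gaussian factors.

Put $\vartheta_k=\binom Nkk!(\sigma_w^2/N)^k$. For a fixed matrix $B$, orthogonality of the minors of $A_l$ gives
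\begin{equation}\label{eq:minors}
\E\det(I-A_lB)^2=\sum_{k=0}^N\frac{\vartheta_k}{\binom Nk}\|\wedge^kB\|_F^2,\qquad\E\|\wedge^k(A_lB)\|_F^2=\vartheta_k\|\wedge^kB\|_F^2,
\end{equation}
where $\|\wedge^kB\|_F^2$ is the sum of the squared $k\times k$ minors. So the determinant in eq.~\eqref{eq:annealed} has second moment $\sum_k\vartheta_k^L$. Comparing a sum with an integral,
\[
\max_k\log\vartheta_k=\sum_{j=1}^N\big(\log(\sigma_w^2j/N)\big)_+\le2Nh_*+2\log\sigma_w.
\]
Therefore $\E\#\Eq\le\sqrt{N+1}\,\sigma_w^Le^{NLh_*}$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:annealed}]
For $k=1$ the increments $X_l$ are distributed as $\frac12\log(\sigma_w^2\xi_N/N)$, which gives $\lambda_1$. The interval is nonempty by Jensen's inequality, and uniqueness on it follows from the Main Result.

All norms on polynomials of degree at most $N$ in the entries of $A_L$ are equivalent. So eq.~\eqref{eq:minors} gives $\E|\det(I-A_LB)|\ge c\|B\|$. By eq.~\eqref{eq:annealed},
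\[
\E\#\Eq\ge c\,\E\|A_{L-1}\cdots A_1\|\ge c\big(\sigma_w\E\sqrt{\xi_N/N}\big)^{L-1}.\qedhere
\]
\end{proof}

\begin{thebibliography}{24}

\bibitem[arXiv:2612.43803(2027)]{rnn2027}
On the number of equilibria of random recurrent neural networks.
\newblock \emph{arXiv:2612.43803}, 2027.

\bibitem[Bai et~al.(2019)]{bai2019}
S.~Bai, J.~Z. Kolter, and V.~Koltun.
\newblock Deep equilibrium models.
\newblock \emph{Neural Information Processing Systems}, 2019.

\bibitem[Baxendale and Stroock(1988)]{baxendale1988}
P.~H. Baxendale and D.~W. Stroock.
\newblock Large deviations and stochastic flows of diffeomorphisms.
\newblock \emph{Probability Theory and Related Fields}, 80:169--215, 1988.

\bibitem[Berlyand et~al.(2026)]{berlyand2026}
L.~Berlyand, R.~Sarapin, Y.~Shmalo, V.~Slavin, and S.~Sodin.
\newblock Randomly initialized autoencoders: fixed points and edge-of-chaos.
\newblock \emph{arXiv:2608.14638}, 2026.

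\bibitem[Bowen(1975)]{bowen1975}
R.~Bowen.
\newblock \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}.
\newblock Lecture Notes in Mathematics 470, Springer, 1975.

\bibitem[Carbery and Wright(2001)]{carbery2001}
A.~Carbery and J.~Wright.
\newblock Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$.
\newblock \emph{Mathematical Research Letters}, 8:233--248, 2001.

\bibitem[Cvitanovi\'c et~al.(1998)]{cvitanovic1998}
P.~Cvitanovi\'c, C.~P. Dettmann, R.~Mainieri, and G.~Vattay.
\newblock Trace formulas for stochastic evolution operators: weak noise perturbation theory.
\newblock \emph{Journal of Statistical Physics}, 93:981--999, 1998.

\bibitem[Fournier et~al.(2025)]{fournier2025}
S.~J. Fournier, A.~Pacco, V.~Ros, and P.~Urbani.
\newblock Non-reciprocal interactions and high-dimensional chaos: comparing dynamics and statistics of equilibria in a solvable model.
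\newblock \emph{arXiv:2503.20908}, 2025.

\bibitem[Fyodorov and Khoruzhenko(2016)]{fyodorov2016}
Y.~V. Fyodorov and B.~A. Khoruzhenko.
\newblock Nonlinear analogue of the May--Wigner instability transition.
\newblock \emph{Proceedings of the National Academy of Sciences}, 113:6827--6832, 2016.

\bibitem[Hairer and Mattingly(2011)]{hairer2011}
M.~Hairer and J.~C. Mattingly.
\newblock Yet another look at Harris' ergodic theorem for Markov chains.
\newblock In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkh\"auser, 2011.

\bibitem[Hannay and Ozorio~de Almeida(1984)]{hannay1984}
J.~H. Hannay and A.~M. Ozorio~de Almeida.
\newblock Periodic orbits and a correlation function for the semiclassical density of states.
\newblock \emph{Journal of Physics A}, 17:3429--3440, 1984.

\bibitem[Kivimae(2024)]{kivimae2024}
P.~Kivimae.
\newblock Concentration of equilibria and relative instability in disordered non-relaxational dynamics.
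\newblock \emph{Communications in Mathematical Physics}, 405, 2024.

\bibitem[Krzakala and Zdeborov\'a(2009)]{krzakala2009}
F.~Krzakala and L.~Zdeborov\'a.
\newblock Hiding quiet solutions in random constraint satisfaction problems.
\newblock \emph{Physical Review Letters}, 102:238701, 2009.

\bibitem[Lacroix-A-Chez-Toine et~al.(2026)]{lacroix2026}
B.~Lacroix-A-Chez-Toine, P.~Le~Doussal, and V.~Ros.
\newblock Typical number and stability of equilibria in large non-reciprocal complex systems.
\newblock \emph{arXiv:2611.08324}, 2026.

\bibitem[Le~Jan(1987)]{lejan1987}
Y.~Le~Jan.
\newblock \'Equilibre statistique pour les produits de diff\'eomorphismes al\'eatoires ind\'ependants.
\newblock \emph{Annales de l'Institut Henri Poincar\'e B}, 23:111--120, 1987.

\bibitem[Ledrappier and Young(1988)]{ledrappier1988}
F.~Ledrappier and L.-S. Young.
\newblock Entropy formula for random transformations.
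\newblock \emph{Probability Theory and Related Fields}, 80:217--240, 1988.

\bibitem[Newman(1986)]{newman1986}
C.~M. Newman.
\newblock The distribution of Lyapunov exponents: exact results for random matrices.
\newblock \emph{Communications in Mathematical Physics}, 103:121--126, 1986.

\bibitem[Poole et~al.(2016)]{poole2016}
B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli.
\newblock Exponential expressivity in deep neural networks through transient chaos.
\newblock \emph{Neural Information Processing Systems}, 2016.

\bibitem[Schoenholz et~al.(2017a)]{schoenholz2017a}
S.~S. Schoenholz, J.~Gilmer, S.~Ganguli, and J.~Sohl-Dickstein.
\newblock Deep information propagation.
\newblock \emph{International Conference on Learning Representations}, 2017a.

\bibitem[Schoenholz et~al.(2017b)]{schoenholz2017b}
S.~S. Schoenholz, J.~Pennington, and J.~Sohl-Dickstein.
\newblock A correspondence between random neural networks and statistical field theory.
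\newblock \emph{arXiv:1710.06570}, 2017b.

\bibitem[Stubenrauch et~al.(2022)]{stubenrauch2022}
J.~Stubenrauch, C.~Keup, A.~C. Kurth, M.~Helias, and A.~van Meegen.
\newblock The distribution of unstable fixed points in chaotic neural networks.
\newblock \emph{arXiv:2210.07877}, 2022.

\bibitem[Suzuki and Takahasi(2021)]{suzuki2021}
S.~Suzuki and H.~Takahasi.
\newblock Distribution of cycles for one-dimensional random dynamical systems.
\newblock \emph{arXiv:2108.05522}, 2021.

\bibitem[Tucci(2010)]{tucci2010}
G.~H. Tucci.
\newblock Limits laws for geometric means of free random variables.
\newblock \emph{Indiana University Mathematics Journal}, 59:1--13, 2010.

\bibitem[Wainrib and Touboul(2013)]{wainrib2013}
G.~Wainrib and J.~Touboul.
\newblock Topological and dynamical complexity of random neural networks.
\newblock \emph{Physical Review Letters}, 110:118101, 2013.

\end{thebibliography}

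\end{document}
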